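# Toward a Minimal Proof of the Decomposition of Randomness Deficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebtekar, Wang and Janzing (2025) proved that, under the algorithmic Markov condition, the randomness deficiency of a sample from a causal Bayesian network is the sum of the deficiencies at its mechanisms. We derive their theorem from one chain of inequalities whose two ends coincide. The argument concatenates programs and applies the ordinary chain rule for prefix complexity. It needs no d-separation, conditional independence, bivariate case or auxiliary graph. The same chain shows that one half of the decomposition always holds, and that the other half fails by no more bits than the Markov condition does.

## 1 Introduction

When a system produces an unusual observation, one wants to know which of its parts is responsible. Causal Bayesian networks make this question precise. The variables $X_1,\dots,X_n$ are the nodes of a directed acyclic graph (DAG) $G$, and an observation $x=(x_1,\dots,x_n)$ has probability

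$$
P(x)=\prod_{j=1}^n P(x_j\mid \mathrm{pa}_j), \tag{1}
$$

where $\mathrm{pa}_j$ lists the values of the parents of $X_j$. Each factor represents a *mechanism*. Root cause analysis distributes an outlier score among these mechanisms (Budhathoki et al., 2022).

### 1.1 Additivity of outlier scores

Ebtekar et al. (2025) score an observation by its *randomness deficiency* $\delta$. Their main result, Theorem 3.2, is that

$$
\delta(x)\stackrel{+}{=}\sum_j\delta(x_j\mid \mathrm{pa}_j)
$$

whenever the observations and mechanisms satisfy the algorithmic Markov condition of Janzing and Schölkopf (2010).

For pairs drawn from finite sets, Bauwens et al. (2016) had noted that additivity of deficiency restates the chain rule for prefix complexity. Marx and Vreeken (2021) relate independence of mechanisms to two-part descriptions of cause and effect.

### 1.2 Limitations of the existing proof

The original proof is the only one that we know of in the literature. Its length has two sources.

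**Passage through conditional independence.** It uses d-separation to obtain an independence statement at every node (their Lemma 2.5). Two such statements, with a conditional chain rule, settle the case of a cause-effect pair (their Lemma 3.1). Starting from the sum form of the Markov condition, one also needs the equivalence theorem of Janzing and Schölkopf (2010, Theorem 3) to reach d-separation.

**Passage through other graphs.** An induction then merges $X_1,\dots,X_{n-1}$ into one cause of $X_n$, and a third independence statement discards the non-parents. This requires the Markov condition to be inherited by both the merged graph and the graph without $X_n$.

One could instead apply Theorem 1 of Steudel et al. (2010), by which a submodular information measure satisfying the Markov condition decomposes on every ancestral set. That would leave the work to another equivalence theorem.

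### 1.3 Our contributions

We avoid both passages by comparing three descriptions of the mechanisms and the data:

1. Compress everything jointly.
2. Compress the mechanisms jointly, then each observation given its parents and mechanism.
3. Compress the mechanisms separately, then each observation as in 2.

Up to constants, each description is at least as long as the one before. The Markov condition says that the third is as short as the first. So the second is optimal too, and this is the theorem.

The inequalities we use are known. In particular, Lemma 3.1 below is a form of the directed triangle inequality of Gács et al. (2001, Theorem II.1), and its proof is theirs. Our contribution is the observation that this comparison suffices, together with the error bound it yields.

Section 2 fixes the definitions, Section 3 contains the whole proof, and Section 4 treats violations of the Markov condition. The supplementary material reproves the textbook chain rule and covers variants of the hypothesis.

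## 2 Key ingredients

### 2.1 Basic notions from algorithmic information theory

Let $K(b\mid a)$ be the length of a shortest program for $b$, given $a$, on a fixed universal prefix machine. Write $K(b)$ when nothing is given, and $a^*$ for a shortest program for $a$. Logarithms are binary.

The symbols $\stackrel{+}{\le}$ and $\stackrel{+}{=}$ hide additive constants that do not depend on the observations or mechanisms. As in Ebtekar et al. (2025), $n$ is a constant. Hence reordering or repeating the entries of a tuple changes its complexity by $O(1)$.

Prefix programs can be concatenated without separators, so $K(a_1,\dots,a_n)\stackrel{+}{\le}\sum_j K(a_j)$. The only other fact we need is the chain rule (Gács, 1974; Chaitin, 1975):

$$
K(a,b)\stackrel{+}{=}K(a)+K(b\mid a^*). \tag{2}
$$

The original proof uses (2) as well, in its conditional form. Appendix A recalls why it holds.

### 2.2 Joint and conditional deficiencies

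Number the nodes so that parents precede children. Let $M_j$ be the binary word describing the mechanism $P_{X_j\mid \mathrm{PA}_j}$, and put $M:=(M_1,\dots,M_n)$. The deficiencies are

$$
\begin{aligned}
\delta(x)&:=-\log P(x)-K(x\mid M^*),\\
\delta(x_j\mid \mathrm{pa}_j)&:=-\log P(x_j\mid \mathrm{pa}_j)-K\big(x_j\mid(\mathrm{pa}_j,M_j)^*\big).
\end{aligned}
\tag{3}
$$

Thus the joint distribution is described by its list of mechanisms. Ebtekar et al. (2025) make the same identification when they replace $(P_{X,Y})^*$ by $(P_{Y\mid X},P_X)^*$ in proving their Lemma 3.1. By (2), any description that fixed programs convert to and from $M$ gives the same $\delta(x)$ up to a constant. Appendix C shows that some convention of this kind is necessary.

### 2.3 Algorithmic Markov condition

**Postulate 2.1 (Algorithmic Markov condition; Janzing and Schölkopf, 2010).** *For strings placed on the nodes of a DAG, the joint complexity equals, up to a constant, the sum over all nodes $v$ of $K(v\mid \mathrm{pa}(v)^*)$.*

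The postulate is applied to the graph $G^1$, whose roots are $M_1,\dots,M_n$ and in which $x_j$ has the parents $(\mathrm{pa}_j,M_j)$. There it reads

$$
K(M,x)\stackrel{+}{=}\sum_{j=1}^n K(M_j)+S,
\qquad\text{where}\quad
S:=\sum_{j=1}^n K\big(x_j\mid(\mathrm{pa}_j,M_j)^*\big). \tag{4}
$$

Ebtekar et al. (2025) also state an equivalent form in terms of d-separation, and mention that the mechanisms may be given a common parent. Appendix B treats both directly.

## 3 Decomposition of Randomness Deficiency

We first bound the cost of appending one string to a tuple. A program that expects $u^*$ cannot simply be run on $u$, so we arrange for the description to begin with $u^*$.

**Lemma 3.1 (Appending a string).** *If $u$ is a subtuple of $w$, then for every string $y$,*

$$
K(w,y)\stackrel{+}{\le}K(w)+K(y\mid u^*).
$$

*Proof.* Concatenate $u^*$ with shortest programs for $w$ and for $y$, each given $u^*$. This shows

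$$
K(w,y)\stackrel{+}{\le}K(u)+K(w\mid u^*)+K(y\mid u^*).
$$

By (2), the first two terms sum to $K(u,w)\stackrel{+}{=}K(w)$. ∎

**Theorem 3.2 (Decomposition of joint randomness deficiency; Ebtekar et al., 2025).** *If the algorithmic Markov condition holds for $G^1$, then*

$$
\delta(x_1,\dots,x_n)\stackrel{+}{=}\sum_{j=1}^n\delta(x_j\mid \mathrm{pa}_j).
$$

*Proof.* Starting from $M$, append $x_1,\dots,x_n$ in order. When $x_j$ is appended, the tuple already contains $u=(\mathrm{pa}_j,M_j)$, so Lemma 3.1 applies. This gives the first inequality in

$$
K(M,x)\;\stackrel{+}{\le}\;K(M)+S\;\stackrel{+}{\le}\;\sum_{j=1}^nK(M_j)+S\;\stackrel{+}{=}\;K(M,x). \tag{5}
$$

The second is concatenation, and the last step is the hypothesis (4). The two ends coincide, so all four quantities agree up to a constant. With (2), we obtain

$$
S\stackrel{+}{=}K(M,x)-K(M)\stackrel{+}{=}K(x\mid M^*).
$$

By (1) and (3), therefore, $\delta(x)\stackrel{+}{=}-\log P(x)-S=\sum_j\delta(x_j\mid \mathrm{pa}_j)$. ∎

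No positivity assumption is needed. If $P(x)=0$, both sides are $+\infty$.

## 4 Relation to approximate Markov conditions

Only the last step of (5) uses the hypothesis. For arbitrary observations and mechanisms, let

$$
\Delta:=\sum_{j=1}^nK(M_j)+S-K(M,x)
$$

be the number of bits by which (4) fails.

**Corollary 4.1 (Small violations cause small errors).** *Whenever $P(x)>0$, with or without the algorithmic Markov condition,*

$$
0\;\stackrel{+}{\le}\;\delta(x)-\sum_{j=1}^n\delta(x_j\mid \mathrm{pa}_j)\;\stackrel{+}{\le}\;\Delta .
$$

*Proof.* By (1)–(3), the middle expression is $S-K(x\mid M^*)\stackrel{+}{=}K(M)+S-K(M,x)$. The two bounds are now the two inequalities in (5). ∎

In particular, the joint score always reflects the sum of the conditional scores. The counterexample to additivity in Ebtekar et al. (2025, Example 2) shows that the upper bound can be nearly attained.

**Example 1 (An input that matches its mechanism).** Choose $r\in\{0,1\}^d$ with $K(r\mid d^*)\stackrel{+}{=}d$. Let $X_1$ be uniform on $\{0,1\}^d$ and let $X_2=X_1\oplus r$, with the mechanisms described by $d$ and $r$. For the observation $x=(r,0^d)$, we have $S\stackrel{+}{=}d$, $K(x\mid M^*)\stackrel{+}{=}0$ and $K(M,x)\stackrel{+}{=}K(r)$. Additivity fails by $d+O(1)$ bits, while $\Delta\stackrel{+}{=}d+K(d)=d+O(\log d)$.

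## 5 Conclusions

The decomposition of randomness deficiency says that a particular two-part description is optimal: first the mechanisms, then the observations node by node. Its length lies between two quantities that the algorithmic Markov condition declares equal. This proves the theorem for all DAGs at once, and bounds the error when the condition holds only approximately.

---

# Supplementary Material

## A The chain rule

We recall the standard proof of (2). It rests on the coding theorem (Li and Vitányi, 2019, Section 4.3): if $q(b\mid z)\ge0$ is lower semicomputable and $\sum_bq(b\mid z)\le1$ for all $z$, then $K(b\mid z)\stackrel{+}{\le}-\log q(b\mid z)$, with a constant depending only on $q$ and the machine.

*Proof of (2).* Concatenation gives $K(a,b)\stackrel{+}{\le}K(a)+K(b\mid a^*)$.

For the converse, the function $a\mapsto\sum_b2^{-K(a,b)}$ is lower semicomputable, with total mass at most $1$ by Kraft's inequality. The coding theorem gives an integer $c$ such that

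$$
\sum_b2^{K(a)-c-K(a,b)}\le1\qquad\text{for all }a. \tag{6}
$$

Define $q(\cdot\mid z)$ as follows. Start from zero and run the program $z$. If it halts with output $a$, raise the values $q(b\mid z)$ toward $2^{|z|-c-K(a,b)}$ as programs for the pairs $(a,b)$ are found. Refuse any update that would take the total above $1$.

For $z=a^*$, inequality (6) shows that no update is refused. The coding theorem then gives $K(b\mid a^*)\stackrel{+}{\le}K(a,b)-K(a)$. ∎

## B Other forms of the Markov condition

Let $G^1_s$ be $G^1$ with an extra root $s$ that is a parent of every mechanism. In each case below we show $S\stackrel{+}{=}K(x\mid M^*)$, from which the decomposition follows by (1) and (3). Neither case uses the equivalence of the different Markov conditions.

**The sum form on $G^1_s$.** The hypothesis is $K(s,M,x)\stackrel{+}{=}K(s)+\sum_jK(M_j\mid s^*)+S$. Concatenation, followed by Lemma 3.1 with $w=(s,M)$ and $u=M$, gives

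$$
K(s,M)+S\;\stackrel{+}{\le}\;K(s,M,x)\;\stackrel{+}{\le}\;K(s,M)+K(x\mid M^*).
$$

Hence $S\stackrel{+}{\le}K(x\mid M^*)$. The reverse inequality follows from (2) and the first step of (5), which needs no hypothesis.

**The d-separation form on $G^1$ or $G^1_s$.** Put $u_j:=(\mathrm{pa}_j,M_j)$ and $w_j:=(M,x_1,\dots,x_j)$. Let $t_j$ list the nodes of $w_{j-1}$ outside $u_j$. The parents of a node d-separate it from its other non-descendants, so the hypothesis makes $x_j$ and $t_j$ independent given $u_j^*$. By definition, this means

$$
K(t_j,x_j\mid u_j^*)\stackrel{+}{=}K(t_j\mid u_j^*)+K(x_j\mid u_j^*).
$$

Adding $K(u_j)$ and applying (2) gives $K(w_j)\stackrel{+}{=}K(w_{j-1})+K(x_j\mid u_j^*)$. Summing over $j$ yields $S\stackrel{+}{=}K(M,x)-K(M)\stackrel{+}{=}K(x\mid M^*)$.

## C Describing the joint distribution

Suppose that $\delta(x)$ is defined from some other description $D$ of $P$, and that $P(x)>0$. Our proof still gives $S\stackrel{+}{=}K(x\mid M^*)$ under (4). The decomposition therefore holds exactly when $K(x\mid D^*)\stackrel{+}{=}K(x\mid M^*)$, so the proof covers every description for which the statement is true. This condition can fail if $D$ omits part of a mechanism.

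**Example 2 (A mechanism that the joint table does not determine).** Take $r$ as in Example 1. Let $X_1$ be a bit that equals $0$ with probability one. Let $X_2$ be uniform on $\{0,1\}^d$ when $X_1=0$, and equal to $r$ when $X_1=1$. Describe all distributions by their tables, and observe $x=(0,r)$.

Then $S\stackrel{+}{=}0$, and both sides of (4) equal $K(r)$ up to a constant, so the Markov condition holds. However, the joint table $D$ carries only the number $d$, whence $K(x\mid D^*)\stackrel{+}{=}d$. With $D$ in place of $M$ in $\delta(x)$, the two sides of the decomposition would differ by $d+O(1)$ bits.
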